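# Learning equilibria of first-price auctions: A convex program and a lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a first-price auction with independent private values, equilibrium bids depend on the priors of all bidders. Known convergence guarantees for learning bidders require restricted priors. Even when all priors are given, the best general approximation scheme is not polynomial in the accuracy.

We show that for arbitrary independent priors, approximate Bayes–Nash equilibria can be read off from a monotone game with affine payoffs, and hence from a convex program. The priors may be asymmetric and may have atoms and gaps. Ties may be broken by any rule.

This yields an uncoupled learning rule. If $n$ bidders know only their own priors and observe only the sale price, their current strategies form an $\varepsilon$-equilibrium after $\mathrm{poly}(1/\varepsilon,\log n)$ auctions. If they observe only whether they won, the number of auctions needed for small constant $\varepsilon$ is $n$, up to logarithmic factors.

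Run offline, the rule is a fully polynomial approximation scheme for first-price auctions with continuous bids.

## 1 Introduction

In a first-price auction, the highest bidder receives the item and pays her bid. With identical smooth priors, the equilibrium has a closed form. With different smooth priors, it solves a singular system of differential equations (Lebrun, 1999). With atoms, an exact equilibrium need not exist. This paper asks how many auctions it takes to find an approximate equilibrium when no bidder knows the prior of any other.

### 1.1 Why should we study learning with arbitrary priors?

**Markets are large and irregular.** Advertising auctions involve many different bidders, and priors estimated from data are discrete. A useful guarantee should not depend on symmetry or on bounds for densities.

**The standard tools fail.** In the space of bid functions, the auction satisfies neither monotonicity nor the Minty condition (Bichler et al., 2023). Its coarse correlated equilibria can be far from the Bayes–Nash equilibrium (Ahunbay and Bichler, 2025). In general games, uncoupled dynamics need time exponential in the number of players (Babichenko and Rubinstein, 2017).

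**Computation is unresolved as well.** Filos-Ratsikas et al. (2021) proved that equilibrium computation is PPAD-complete for subjective priors and left common priors open. Chen and Peng (2023) gave an approximation scheme for independent common priors, with a running time that is not polynomial in $1/\varepsilon$. Any efficient learning rule must improve on it.

These points lead to three questions.

1. *Can uncoupled bidders learn an approximate equilibrium in polynomial time, for all independent priors?*
2. *How does the learning time depend on the number of bidders and on their feedback?*
3. *Does the auction admit a fully polynomial approximation scheme?*

### 1.2 Contributions of this paper

We answer all three questions for values and bids in $[0,1]$. All constants are independent of the priors and of the tie-breaking rule.

1. We replace each bidder by a Poisson crowd of proxies that maximize logarithmic utility. The resulting game is monotone, and its approximate solutions are approximate equilibria of the auction (Theorem 1).
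2. With price feedback, a multiplicative update reaches an $\varepsilon$-equilibrium in the last iterate after $\varepsilon^{-9}\,\mathrm{polylog}(n/\varepsilon)$ rounds (Theorem 2).
3. With win/loss feedback, $\tilde O(n\varepsilon^{-15})$ rounds suffice (Theorem 3). Every uncoupled rule needs $\Omega(n)$ rounds (Theorem 5). Publishing the price therefore gives an exponential speedup in $n$.
4. An equilibrium in which every value plays an $\varepsilon$-best response can be computed with $\tilde O(n\varepsilon^{-4})$ operations (Theorem 4).

To our knowledge, these are the first bounds polynomial in $n$ and $1/\varepsilon$ that hold for all independent priors, for either learning or computation.

Two limits should be noted. Our rule is designed for this auction, and we make no claim about standard algorithms applied to the untransformed utilities. It also needs a bid grid of mesh $O(\varepsilon)$, so it does not address a prescribed coarse set of bids.

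### 1.3 Related work

#### 1.3.1 Learning in first-price auctions

For fixed values, convergence has been studied for mean-based algorithms (Kolumbus and Nisan, 2022; Deng et al., 2022) and for gradient ascent (Ahunbay et al., 2026). For random values, Feng et al. (2021) treat uniform priors after an exploration phase. Ahunbay and Bichler (2025) treat symmetric no-regret play under concave priors and point to symmetry as the assumption left to remove.

More recently, Bürgermeister et al. (2026) analyze projected gradient ascent on increasingly fine discretizations, and Bichler et al. (2026) prove last-iterate convergence of symmetric gradient play. Experiments show convergence in many further settings (Bichler et al., 2022; Heymann and Mertikopoulos, 2026). Kumar et al. (2024) give a concave formulation of a single bidder's problem. Our convex program describes all bidders at once.

#### 1.3.2 Computing equilibria

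Shooting methods for the equilibrium equations are numerically unstable (Fibich and Gavish, 2011). Wang et al. (2020) give a method for discrete values, with ties broken in favor of higher values. Filos-Ratsikas et al. (2024) give an approximation scheme for identical priors.

The scheme of Chen and Peng (2023) assumes uniform tie-breaking and allows any finite bid set. They also prove PPAD-hardness for other tie-breaking rules on a prescribed bid set. This is consistent with our result, since ties lose their importance once the grid is finer than the accuracy.

#### 1.3.3 Techniques

Writing a random variable as the maximum of a Poisson process is classical (Balkema and Resnick, 1977). Poisson populations of players go back to Myerson (1998), and Jin and Lu (2022) use a limit of many small bidders to study the efficiency of first-price auctions. Logarithms of bid distributions already appear in the equations of Lebrun (1999).

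Proposition 1 adapts the no-regret argument for zero-sum polymatrix games (Cai and Daskalakis, 2011). Our update is magnetic mirror descent (Sokota et al., 2023), and Lemma 6 follows their contraction argument. The lower bound uses the standard device of two environments that a learner cannot distinguish, which Durmann and Kleber (2026) also apply to a per-round guarantee under bandit feedback. The new ingredient is the proxy game of Section 3.

## 2 Preliminaries

### 2.1 Setting and notation

There are $n\ge2$ bidders with independent values $v_i\in[0,1]$, drawn from arbitrary priors. A *strategy* maps each value to a distribution over bids in $[0,1]$. The highest bid is the *price*. One of the highest bidders wins and pays it. She is selected by an arbitrary fixed rule that may depend on the bids and on independent randomness.

Given a strategy profile, let $x_i(b)$ be the probability that bidder $i$ wins with bid $b$. Her utility is $u_i(v,b)=(v-b)x_i(b)$.

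In the repeated auction, values are drawn afresh in each round. A learning rule is *uncoupled* if each bidder's strategy depends only on her own prior, her own past values and random choices, her feedback, and public parameters such as $n$ and $\varepsilon$. With *price feedback*, she observes the price of each round. With *win/loss feedback*, she observes only whether she won.

Logarithms are natural. Logarithms, exponentials, powers and products of vectors are taken coordinatewise.

### 2.2 Definition of approximate equilibria

**Definition 1.** A bid $b$ is *$\varepsilon$-good* for bidder $i$ with value $v$ if $b\le v$ and
$$u_i(v,b)\ge\sup_{b'\in[0,1]}u_i(v,b')-\varepsilon .$$
A strategy profile is an *$\varepsilon$-equilibrium* if
$$\sum_{i=1}^n\mathbb P(\text{the bid of } i \text{ is not $\varepsilon$-good for } v_i)\le\varepsilon .$$
It is a *pointwise $\varepsilon$-equilibrium* if every value of every bidder submits only $\varepsilon$-good bids.

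In an $\varepsilon$-equilibrium, no bidder gains more than $3\varepsilon$ in expectation by deviating. The definition is stronger than this ex-ante condition, because the failure probabilities are summed over bidders. It therefore stays meaningful when each bidder rarely has a high value.

We will use one simple observation.

> **(P)** If the rivals' bids are altered with total probability at most $\xi$, every utility changes by at most $\xi$. Hence a $\gamma$-good bid remains $(\gamma+2\xi)$-good.

Throughout Sections 3 and 4, we fix $\varepsilon\in(0,1]$ and set
$$K=\lceil 32/\varepsilon\rceil,\qquad \delta=1/K,\qquad \Lambda=\tfrac32\log K,\qquad B=2\Lambda+2 .$$
The *level* of a value $v$ is $\lfloor Kv\rfloor\in\{0,\dots,K\}$. We write $L_i$ for the level of $v_i$.

## 3 The proxy game

The probability that no point of a Poisson process exceeds a given bid is the exponential of a linear function of its intensity. Logarithmic utilities are then affine in the intensities. We now turn this observation into a game.

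### 3.1 Bidders as Poisson crowds

Define
$$H_i(\ell)=\frac\delta n+\Big(1-\frac\delta n\Big)\mathbb P(L_i<\ell)\quad(0\le\ell\le K+1),\qquad c_{i\ell}=\log\frac{H_i(\ell+1)}{H_i(\ell)}\quad(0\le\ell\le K).$$
Let $I=\{(i,\ell,k): c_{i\ell}>0,\ 1\le k\le\ell\}$, so that $|I|\le nK^2$. The set of *weights* is
$$Z=\Big\{z\in\mathbb R_{\ge0}^I:\ \sum_{k=1}^{\ell}z_{i\ell k}\le c_{i\ell}\ \text{ for all } i,\ell\Big\}.$$
We call the coordinates with a fixed pair $(i,\ell)$ a *row*. Its slack is $z_{i\ell0}=c_{i\ell}-\sum_{k\ge1}z_{i\ell k}$. Rows with $c_{i\ell}=0$ have zero weight. Norms and inner products range over $I$ only.

The *crowd* of bidder $i$ contains, independently for each $0\le k\le\ell\le K$, a Poisson number of proxies with level $\ell$ and bid $k\delta$. This number has mean $z_{i\ell k}$. The probability that no proxy has level at least $\ell$ is
$$\exp\Big(-\sum_{\ell'\ge\ell}c_{i\ell'}\Big)=H_i(\ell).$$
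So the crowd is empty with probability $\delta/n$, and otherwise its highest level has the law of $L_i$.

**Definition 2 (The strategy $\sigma_i(z)$).** With probability $\delta/n$, bidder $i$ sits out: she takes the empty crowd and bids $0$. Otherwise, she draws a crowd conditioned on its highest level being $L_i$, and submits the highest bid in it. At levels of probability zero, she bids $0$.

This strategy never overbids, and it depends only on her own prior and weights. Averaged over her value, the crowd has its unconditional Poisson law.

For $1\le k\le K+1$, put
$$y_i(k)=\sum_{\ell}\sum_{k'\ge k}z_{i\ell k'},\qquad m_i=y_i(1),\qquad m(z)=\sum_i m_i=\|z\|_1 .$$
Bidder $i$ bids below $k\delta$ with probability $e^{-y_i(k)}$. All her rivals do so with probability
$$W_i(k)=\exp\Big(-\sum_{j\ne i}y_j(k)\Big).$$

### 3.2 Payoffs and monotonicity

We evaluate a tie by the geometric mean of losing and winning it. Set
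$$\tilde u_i(\ell,0)=0,\qquad \tilde u_i(\ell,k)=(\ell-k+1)\,\delta\,\sqrt{W_i(k)W_i(k+1)}\quad(1\le k\le\ell),$$
and let $U_i(\ell)=\max_{0\le k\le\ell}\tilde u_i(\ell,k)\in[0,1]$. The *payoffs* of the proxies are
$$\pi_{i\ell0}(z)=0,\qquad \pi_{i\ell k}(z)=\log\frac{\tilde u_i(\ell,k)}{\delta^{3/2}\,e^{m_i/2}}\quad(1\le k\le\ell).\tag{1}$$
The denominator acts as an outside option, so proxies with little to gain bid zero. This will keep the total weight of order $\log K$, whatever the number of bidders. The factor $e^{m_i/2}$ is what makes the next lemma hold.

**Lemma 1.** For all $z,z'\in Z$:

1. $\langle\pi(z)-\pi(z'),z-z'\rangle=-\tfrac12(m(z)-m(z'))^2\le0$.
2. $\|\pi(z)-\pi(z')\|_\infty\le\|z-z'\|_1$ and $\|\pi(z)\|_\infty\le\max\{\Lambda,m(z)\}$.
3. $\pi$ is affine, and $\langle\pi(z),z\rangle=\langle a,z\rangle-\tfrac12m(z)^2$ for a fixed vector $a\in[0,\Lambda]^I$.

*Proof.* Expanding (1) gives $\pi(z)=a-Az$, where $a_{i\ell k}=\log((\ell-k+1)\sqrt K)$ and
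$$A_{(i,\ell,k),(j,\ell',k')}=\begin{cases}1/2&\text{if } j=i \text{ or } k'=k,\\ 1&\text{if } j\ne i\text{ and }k'>k,\\ 0&\text{if } j\ne i\text{ and }k'<k.\end{cases}$$
The entries of $A$ lie in $[0,1]$, which gives part 2. The matrix $A+A^{\top}$ has all entries equal to one. Hence $\langle d,Ad\rangle=\frac12\langle\mathbf 1,d\rangle^2$ for every vector $d$, which gives parts 1 and 3. ∎

If $m(z)>B$, then $\langle\pi(z),z\rangle\le m(z)(\Lambda-m(z)/2)<-1$. Therefore
$$\langle\pi(z),z\rangle\ge-1\quad\Longrightarrow\quad m(z)\le B.\tag{2}$$

### 3.3 From proxies to bidders

The *loss* of a proxy is $r_{i\ell k}=\max_{0\le k'\le\ell}\pi_{i\ell k'}-\pi_{i\ell k}$.

**Definition 3.** A weight vector $z$ is *balanced* if $m(z)\le B$ and the triples $(i,\ell,k)$ with loss above $3\delta$, including those with $k=0$, have total weight at most $3\delta$. A bid $k\delta$ with $0\le k\le\ell$ is *safe* at level $\ell$ if $\tilde u_i(\ell,k)\ge U_i(\ell)-7\delta$.

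**Theorem 1.** Let $z$ be balanced. Under $\sigma(z)$, every safe bid is $17\delta$-good, and
$$\sum_i\mathbb P(\text{the bid of } i\text{ is not safe at level } L_i)\le7\delta .$$
In particular, $\sigma(z)$ is an $\varepsilon$-equilibrium under every tie-breaking rule.

The proof must bridge two differences between the games. The auction does not resolve ties by geometric means, and the submitted bid may come from a proxy whose level is below the bidder's own. We treat them in turn.

**Lemma 2.** Under $\sigma(z)$, let $v$ have level $\ell$ and let $0\le k\le\ell$. Then
$$\sup_b u_i(v,b)-u_i(v,k\delta)\le2\big(U_i(\ell)-\tilde u_i(\ell,k)\big)+3\delta .$$

*Proof.* We drop the index $i$ and write $U=U(\ell)$. For $0\le j<\ell$, monotonicity of $W$ gives $(\ell-j)\delta W(j+1)\le\tilde u(\ell,j+1)\le U$. Hence
$$(\ell-j+1)\,\delta\,W(j+1)\le U+\delta\qquad(0\le j\le\ell),\tag{3}$$
where the case $j=\ell$ is trivial.

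Consider a bid $b\le v$, and let $j=\lfloor Kb\rfloor$. It wins with probability at most $W(j+1)$, and $v-b\le(\ell-j+1)\delta$. Bids above $v$ have nonpositive utility. So (3) gives $\sup_bu(v,b)\le U+\delta$. This proves the claim for $k=0$, since $u(v,0)\ge0$.

For $k\ge1$, the bid $k\delta$ wins with probability at least $W(k)$. The AM–GM inequality gives $W(k)\ge2\sqrt{W(k)W(k+1)}-W(k+1)$. Using (3) with $j=k$, we obtain
$$u(v,k\delta)\ge(\ell-k+1)\delta W(k)-\delta\ge2\tilde u(\ell,k)-U-2\delta .$$
Subtracting this from $U+\delta$ proves the claim. ∎

**Lemma 3.** If $0\le k\le k'\le\ell'\le\ell$, then $r_{i\ell k'}\le r_{i\ell k}+r_{i\ell'k'}$.

*Proof.* Assume $k<k'$, as the other case is trivial. Up to a term that does not depend on $\ell$, the difference $\pi_{i\ell k'}-\pi_{i\ell k}$ equals $\log\frac{\ell-k'+1}{\ell-k+1}$ if $k\ge1$, and $\log(\ell-k'+1)$ if $k=0$. Both expressions increase with $\ell$. Therefore
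$$r_{i\ell k'}-r_{i\ell k}=\pi_{i\ell k}-\pi_{i\ell k'}\le\pi_{i\ell'k}-\pi_{i\ell'k'}\le r_{i\ell'k'}.\qquad∎$$

*Proof of Theorem 1.* Safe bids are $17\delta$-good by Lemma 2. For each bidder $i$, we exclude three events.

- She sits out. These probabilities sum to $\delta$.
- Her crowd contains a proxy with loss above $3\delta$. These probabilities sum to at most the expected number of such proxies, which is at most $3\delta$.
- She has $m_i>\log K$ and bids zero. For such a bidder, this has probability $e^{-m_i}<\delta$. There are at most three such bidders, because $B<4\log K$.

The total is at most $7\delta$. Suppose that none of the events occurs for bidder $i$. Let $(\ell,k)$ be a proxy of highest level, so $\ell=L_i$, and let $(\ell',k')$ be a proxy with the highest bid. Lemma 3 gives $r_{i\ell k'}\le6\delta$.

If $k'\ge1$, then $\tilde u_i(\ell,k')\ge e^{-6\delta}U_i(\ell)\ge U_i(\ell)-6\delta$. If $k'=0$, then $m_i\le\log K$, and so
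$$U_i(\ell)-6\delta\le e^{-6\delta}U_i(\ell)\le\delta^{3/2}e^{m_i/2}\le\delta .$$
In both cases the submitted bid is safe. ∎

### 3.4 A convex program and regret

Define $\mathrm{Gap}(z)=\max_{z'\in Z}\langle\pi(z),z'-z\rangle\ge0$. For a sequence $z^1,\dots,z^S\in Z$, the regret of bidder $i$ in the proxy game is
$$\mathrm{Reg}_i=\max_{z_i'}\sum_{s=1}^S\langle\pi_i(z^s),z_i'-z_i^s\rangle ,$$
where the subscript selects her coordinates.

**Proposition 1.** The function $\mathrm{Gap}$ is convex and has minimum $0$. Every $z$ with $\mathrm{Gap}(z)\le\delta^2$ is balanced. The average $\bar z$ of any sequence satisfies $\mathrm{Gap}(\bar z)\le\frac1S\sum_i\mathrm{Reg}_i$.

*Proof.* By Lemma 1, the function
$$z\mapsto\langle\pi(z),z'-z\rangle=\langle\pi(z),z'\rangle-\langle a,z\rangle+\tfrac12m(z)^2$$
is convex for each $z'$. So $\mathrm{Gap}$ is convex, and Jensen's inequality gives the bound for $\bar z$. Online gradient ascent makes this bound tend to zero. Since $Z$ is compact and $\mathrm{Gap}$ is continuous, the minimum is $0$.

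Suppose that $\mathrm{Gap}(z)\le\delta^2$. Taking $z'=0$ and applying (2) gives $m(z)\le B$. Maximizing row by row gives $\mathrm{Gap}(z)=\sum_{i,\ell}\sum_{k\ge0}z_{i\ell k}r_{i\ell k}$. So losses above $3\delta$ have total weight at most $\delta/3$. ∎

Thus any no-regret algorithms for the proxy game find an $\varepsilon$-equilibrium of the auction. Averaging the weights amounts to taking geometric means of the bid distribution functions.

## 4 Learning algorithms

We now remove the averaging and estimate the payoffs from feedback. The following results hold for all priors, all tie-breaking rules, and all $\rho\in(0,1)$.

**Theorem 2.** There is an uncoupled rule with price feedback such that, with probability at least $1-\rho$, the strategy profile is an $\varepsilon$-equilibrium in every round after the first
$$O\Big(\varepsilon^{-9}\log^{10}\frac{n}{\varepsilon\rho}\Big)$$
rounds. No bidder ever overbids.

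**Theorem 3.** There is an uncoupled rule with win/loss feedback such that, with probability at least $1-\rho$, the strategy profile is an $\varepsilon$-equilibrium in every round after the first $O\big(n\,\varepsilon^{-15}\log^{12}\frac n{\varepsilon\rho}\big)$ rounds.

**Theorem 4.** Given the numbers $\mathbb P(v_i<\ell\delta)$, a pointwise $\varepsilon$-equilibrium can be computed deterministically with $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ arithmetic operations, counting $\exp$ and $\log$. For rational input, the bit complexity is polynomial in the input length and $1/\varepsilon$.

All three results use the same update, defined in Section 4.1. Its analysis has four steps.

- **Section 4.2:** All weights of bounded total near a regularized solution $z^*$ are balanced.
- **Section 4.3:** The total weight stays below $B$ throughout learning.
- **Section 4.4:** The iterates contract towards $z^*$.
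- **Section 4.5:** Prices provide sufficiently accurate payoff estimates.

We defer the remaining details for Theorems 3 and 4 to Appendix A.

### 4.1 The update rule

Set
$$\kappa=\frac1{nK^3},\qquad \Gamma=\log\frac B\kappa,\qquad \tau=\frac\delta\Gamma,\qquad \eta=\frac{\tau}{8B^2},\qquad \alpha=\eta\tau,\qquad \zeta=\frac{\tau\delta}{4B}.$$
Note that $\kappa|I|\le\delta$. For a positive vector $w\in\mathbb R^I$, let $R(w)\in Z$ scale down each row that exceeds its capacity:
$$R(w)_{i\ell k}=w_{i\ell k}\cdot\min\Big\{1,\ \frac{c_{i\ell}}{\sum_{k'=1}^{\ell}w_{i\ell k'}}\Big\}.$$
The vector $\nu=\log w-\log R(w)$ is nonnegative and constant on rows. It vanishes on every row where $R(w)$ has positive slack. Hence
$$\langle\nu,z-R(w)\rangle\le0\qquad\text{for all }z\in Z.\tag{4}$$

Learning proceeds in epochs $s=1,2,\dots$, starting from $z^1=R(\kappa\mathbf 1)$. In epoch $s$, bidder $i$ plays $\sigma_i(z^s)$ and forms estimates $\hat W_i(1),\dots,\hat W_i(K)$. She inserts them into (1), together with $\hat W_i(K+1)=1$, to obtain her coordinates of an estimate $\hat\pi^s$. The update is
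$$\boxed{\,z^{s+1}=R\big(\kappa^{\alpha}\,(z^s)^{1-\alpha}\,e^{\eta\hat\pi^s}\big).}\tag{5}$$
It acts on each row separately, so each bidder can perform her part alone.

We call an epoch *accurate* if $\|\hat\pi^s-\pi(z^s)\|_\infty\le\zeta$. This holds whenever $|\log\hat W_i(k)-\log W_i(k)|\le\zeta$ for all $i$ and $k$.

### 4.2 The regularized solution

By Brouwer's theorem, there is a point $z^*\in Z$ with $z^*=R(\kappa e^{\pi(z^*)/\tau})$. With the corresponding vector $\nu^*$, this reads
$$\pi(z^*)=\tau\log(z^*/\kappa)+\tau\nu^*.\tag{6}$$

**Lemma 4.** We have $m(z^*)\le B$. Every $z\in Z$ with $m(z)\le B$ and $\|z-z^*\|_1\le\delta$ is balanced.

*Proof.* Since $x\log(x/\kappa)\ge x-\kappa\ge-\kappa$, equation (6) gives $\langle\pi(z^*),z^*\rangle\ge-\tau\delta$. So $m(z^*)\le B$ by (2).

It follows that $\tau\log(z^*_{i\ell k}/\kappa)\le\tau\Gamma=\delta$. Every payoff in row $(i,\ell)$, including the payoff $0$ of $k=0$, is therefore at most $\tau\nu^*_{i\ell}+\delta$.

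If $k\ge1$ and $z^*_{i\ell k}\ge\kappa$, the payoff of $k$ is at least $\tau\nu^*_{i\ell}$, so its loss is at most $\delta$. If $z^*_{i\ell0}>0$, then $\nu^*_{i\ell}=0$, so the loss of $k=0$ is at most $\delta$. At level $0$ the loss is zero. Hence the triples with loss above $\delta$ at $z^*$ have total $z^*$-weight at most $\kappa|I|\le\delta$.

Passing from $z^*$ to $z$ changes every loss by at most $2\delta$, by Lemma 1. It changes the weights, including the slacks, by at most $2\delta$ in total. ∎

### 4.3 Bound on the total weight

Winning probabilities can be exponentially small in $n$ under general strategies, and their logarithms are then hard to estimate. The next lemma keeps all $W_i(k)$ above $e^{-B}=e^{-2}K^{-3}$.

**Lemma 5.** If epochs $1,\dots,s-1$ are accurate, then $m(z^s)\le B$.

*Proof.* We have $m(z^1)\le\delta$. Suppose that $m=m(z^s)\le B$ and that epoch $s$ is accurate. Then $\|\hat\pi^s\|_\infty\le2B$ by Lemma 1.

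We use $\kappa^\alpha x^{1-\alpha}\le x+\alpha\kappa$, and $e^x\le1+x+x^2$ for $|x|\le1$. Since $R$ only decreases coordinates,
$$\begin{aligned}m(z^{s+1})&\le m+\eta\langle\hat\pi^s,z^s\rangle+4\eta^2B^2m+e\alpha\delta\\ &\le m+\eta m\Big(\Lambda-\frac m2+\zeta+\frac\tau2\Big)+\eta\\&\le m+\eta m\Big(\Lambda+\frac12-\frac m2\Big)+\eta .\end{aligned}$$
The last expression increases with $m$ on $[0,B]$, because $\eta B<1$. At $m=B$, it equals $B-\eta B/2+\eta\le B$. ∎

### 4.4 Convergence of the last iterate

Let $s_0=1+\lceil(2/\alpha)\log(8B^2\Gamma K^2)\rceil$. Since $2/\alpha=16B^2\Gamma^2K^2$, we have $s_0=O(\varepsilon^{-2}\log^5(n/\varepsilon))$.

**Lemma 6.** If $s\ge s_0$ and epochs $1,\dots,s-1$ are accurate, then $z^s$ is balanced.

*Proof.* For positive vectors, let $D(p,q)=\sum_{j\in I}\big(p_j\log(p_j/q_j)-p_j+q_j\big)$. This is the Bregman divergence of $\sum_jx_j\log x_j$. By the Cauchy–Schwarz inequality, its Hessian satisfies $\sum_jd_j^2/x_j\ge\|d\|_1^2/\|x\|_1$. Hence
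$$\|p-q\|_1^2\le2B\,D(p,q)\qquad\text{whenever }\|p\|_1,\|q\|_1\le B.\tag{7}$$
By Lemmas 4 and 5, this applies to $z^*$ and to all iterates under consideration.

Consider one accurate step from $z$ to $z'$, with estimate $\hat\pi$ and rescaling vector $\nu'$. Taking logarithms in (5) and subtracting $\eta$ times (6) gives
$$(1-\alpha)\log\frac{z'}{z}+\alpha\log\frac{z'}{z^*}=\eta\big(\hat\pi-\pi(z^*)\big)-\nu'+\alpha\nu^* .$$
We take the inner product with $z'-z^*$. Write $X=\|z'-z\|_1$ and $Y=\|z'-z^*\|_1$. On the right, the last two terms contribute at most zero by (4). For the first term, Lemma 1 gives
$$\langle\hat\pi-\pi(z^*),z'-z^*\rangle\le\langle\hat\pi-\pi(z'),z'-z^*\rangle\le(\zeta+X)Y .$$
On the left, we use the identities
$$\begin{aligned}\langle\log(z'/z),z'-z^*\rangle&=D(z^*,z')+D(z',z)-D(z^*,z),\\ \langle\log(z'/z^*),z'-z^*\rangle&=D(z^*,z')+D(z',z^*).\end{aligned}$$
Dropping $D(z',z^*)\ge0$, we obtain
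$$D(z^*,z')+(1-\alpha)D(z',z)\le(1-\alpha)D(z^*,z)+\eta XY+\eta\zeta Y .$$
The AM–GM inequality, (7) and the choice of parameters give
$$\begin{aligned}\eta XY&\le\frac{X^2}{4B}+\eta^2BY^2\le\frac12D(z',z)+\frac\alpha4D(z^*,z'),\\ \eta\zeta Y&\le\frac{\alpha Y^2}{8B}+\frac{2B\eta^2\zeta^2}{\alpha}\le\frac\alpha4D(z^*,z')+\frac{\alpha\delta^2}{8B}.\end{aligned}$$
Since $\alpha\le1/2$, these combine to
$$\Big(1-\frac\alpha2\Big)\Big(D(z^*,z')-\frac{\delta^2}{4B}\Big)\le(1-\alpha)\Big(D(z^*,z)-\frac{\delta^2}{4B}\Big).$$

Initially, $z^1_{i\ell k}=\min\{\kappa,c_{i\ell}/\ell\}$. So $z^*/z^1\le\max\{B/\kappa,K\}=e^\Gamma$, and $D(z^*,z^1)\le B\Gamma+\delta\le2B\Gamma$. As $(1-\alpha)/(1-\alpha/2)\le e^{-\alpha/2}$, iterating yields
$$D(z^*,z^s)\le2B\Gamma e^{-\alpha(s-1)/2}+\frac{\delta^2}{4B}\le\frac{\delta^2}{2B}.$$
Now (7) gives $\|z^s-z^*\|_1\le\delta$, and Lemma 4 applies. ∎

### 4.5 Estimation from prices

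*Proof of Theorem 2.* Let epoch $s$ last
$$N_s=\big\lceil12\,e^B\zeta^{-2}\log(4Ks^2/\rho)\big\rceil$$
rounds. In each of them, the price is below $k\delta$ with probability $M(k)=\exp(-\sum_jy_j(k))$. Let $\hat M(k)$ be the observed frequency of this event, raised to $e^{-B}$ if it is smaller. Since $W_i(k)=M(k)e^{y_i(k)}$, bidder $i$ uses
$$\hat W_i(k)=\hat M(k)\,e^{y_i(k)} .$$
This requires only the prices and her own weights.

Condition on a history in which all earlier epochs are accurate. Then $M(k)\ge e^{-B}$ by Lemma 5, so raising the frequency can only reduce its error. The rounds of the epoch are independent, and the multiplicative Chernoff bound gives
$$\mathbb P\Big(\Big|\frac{\hat M(k)}{M(k)}-1\Big|>\frac\zeta2\Big)\le2\exp\Big(-\frac{\zeta^2N_se^{-B}}{12}\Big)\le\frac{\rho}{2Ks^2}.$$
If none of these $K$ events occurs, the epoch is accurate. Thus all epochs are accurate with probability at least $1-\sum_s\rho/(2s^2)\ge1-\rho$.

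In that case, Lemma 6 and Theorem 1 show that $\sigma(z^s)$ is an $\varepsilon$-equilibrium for all $s\ge s_0$. The earlier epochs contain at most $s_0N_{s_0}$ rounds. Since $e^B=e^2K^3$ and $\zeta^{-1}=4B\Gamma K^2$, this is the stated bound. ∎

## 5 Lower bound

With win/loss feedback, the factor $n$ in Theorem 3 cannot be avoided.

**Theorem 5.** Let $\varepsilon=1/100$, let $n\ge1000$ be even, and let $t\le n/5$. For every uncoupled rule with win/loss feedback, there are priors under which the profile in round $t$ is an $\varepsilon$-equilibrium with probability at most $1/2$.

Only one bidder wins in each round, so most bidders observe nothing but losses. We construct two environments in which these bidders must nevertheless bid differently.

### 5.1 Two environments

Let $h=n/2$. There are $h$ *rare* bidders, each with value $1$ with probability $1/(4h)$ and value $0$ otherwise. The other $h$ bidders are *regular*. They all have value $0$ in the *weak* environment and value $3/4$ in the *strong* environment.

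For a given profile, let $q_i$ be the probability that rare bidder $i$ bids above $1/2$ when her value is $1$.

**Lemma 7.** Every $\varepsilon$-equilibrium of the weak environment has $\sum_iq_i\le0.04h$. Every $\varepsilon$-equilibrium of the strong environment has $\sum_iq_i\ge0.96h$.

*Proof.* Fix a rare bidder $i$. With probability at least $3/4-\varepsilon=0.74$, no other rare bidder has value $1$ and no rival overbids.

In the weak environment, she can therefore obtain utility arbitrarily close to $0.74$ at value $1$ by making a small positive bid. Bids above $1/2$ are thus not $\varepsilon$-good. Definition 1 gives $\sum_iq_i/(4h)\le\varepsilon$.

In the strong environment, let $p$ be the probability that the price is at most $1/2$. A regular bidder can obtain utility arbitrarily close to $p/4$ by bidding just above $1/2$. If her bid fails to be $\varepsilon$-good with probability $\beta_j$, her expected utility is at least $p/4-\varepsilon-2\beta_j$. The regular bidders' utilities sum to at most $1$. Hence $h(p/4-\varepsilon)\le1+2\varepsilon$, which gives $p\le0.05$.

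Rare bidder $i$ bids zero with probability at least $1-1/(4h)-\varepsilon\ge1/2$. By independence, her rivals all bid at most $1/2$ with probability at most $2p\le0.1$. At value $1$, a bid of at most $1/2$ therefore earns at most $0.1$. Bids just above $3/4$ guarantee her utility arbitrarily close to $0.74/4=0.185$. So bids of at most $1/2$ are not $\varepsilon$-good, and $\sum_i(1-q_i)/(4h)\le\varepsilon$. ∎

### 5.2 Coupling the environments

*Proof of Theorem 5.* Run the rule in both environments, giving each rare bidder the same values and the same random seed in the two runs. Her prior is the same in both. If she has won in neither run before round $t$, induction over the rounds shows that her two histories coincide. She then uses the same strategy in round $t$.

Hence $q_i$ differs between the runs for at most $2(t-1)<0.8h$ rare bidders. By Lemma 7, two $\varepsilon$-equilibria would have sums $\sum_iq_i$ that differ by at least $0.92h$. So the two profiles are never both $\varepsilon$-equilibria, and their success probabilities sum to at most $1$. ∎

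## 6 Conclusion

Approximate equilibria of first-price auctions with independent values can be found by convex optimization, without any regularity of the priors. Bidders who observe prices reach one in a number of rounds that is polylogarithmic in the size of the market. Bidders who observe only their own outcomes need a linear number.

We have not optimized the powers of $1/\varepsilon$, and their best values remain open. Our proof also relies on independence, which makes the logarithm of a winning probability additive across rivals. It would be interesting to know which correlated priors allow a similar reduction.

## A Additional proofs

### A.1 Learning with win/loss feedback

*Proof of Theorem 3.* Let $\xi=\zeta e^{-B}/8$. In each round, each bidder independently *probes* with probability $\xi/n$. To probe, she draws $k$ uniformly from $\{1,\dots,K\}$ and bids $(k-\frac12)\delta$. Otherwise she follows $\sigma_i(z^s)$. Epoch $s$ lasts
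$$N_s=\big\lceil96\,nKe^B\xi^{-1}\zeta^{-2}\log(4nKs^2/\rho)\big\rceil$$
rounds. If $X_{ik}$ counts her winning probes with index $k$, she uses
$$\hat W_i(k)=\max\Big\{e^{-B},\ \frac{nKX_{ik}}{\xi N_s}\Big\}.$$

Condition on a history in which all earlier epochs are accurate, so that $W_i(k)\ge e^{-B}$. If no rival probes, a probe with index $k$ cannot tie, and it wins with probability exactly $W_i(k)$. Its actual winning probability $p$ therefore satisfies
$$|p-W_i(k)|\le\xi\le\zeta W_i(k)/8 .$$
In particular, $p\ge e^{-B}/2$.

The count $X_{ik}$ is binomial with mean $N_s\xi p/(nK)$. By the Chernoff bound, its relative error exceeds $\zeta/4$ with probability at most
$$2\exp\Big(-\frac{\zeta^2N_s\xi p}{48nK}\Big)\le\frac{\rho}{2nKs^2}.$$
Outside this event, $|\log\hat W_i(k)-\log W_i(k)|\le2(\zeta/4+\zeta/8)\le\zeta$. A union bound over $i$, $k$ and $s$ shows that all epochs are accurate with probability at least $1-\rho$.

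In that case, $z^s$ is balanced for $s\ge s_0$. By Theorem 1 and (P), safe bids are $(17\delta+2\xi)$-good in the profile that includes the probes. Unsafe bids and probes have total probability at most $7\delta+\xi$. Both quantities are at most $\varepsilon$. The number of earlier rounds is at most $s_0N_{s_0}$, which gives the stated bound. ∎

### A.2 The approximation scheme

*Proof of Theorem 4.* Run (5) with $\hat\pi^s=\pi(z^s)$ up to $z=z^{s_0}$. The sums $y_i(k)$ and $\sum_jy_j(k)$ determine all payoffs, so each step takes $O(nK^2)$ operations. The result is balanced by Lemma 6.

Next, we tabulate $\sigma(z)$. Fix bidder $i$, and write $g_\ell(k)=\sum_{k'\ge k}z_{i\ell k'}$ for $k\ge1$. Given that she has level $\ell$ with $c_{i\ell}>0$ and does not sit out, she bids below $k\delta$ with probability
$$\frac{e^{-g_\ell(k)}-e^{-c_{i\ell}}}{1-e^{-c_{i\ell}}}\cdot\exp\Big(-\sum_{\ell'<\ell}g_{\ell'}(k)\Big).$$
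All these numbers take $O(nK^2)$ operations to compute.

Finally, at every level, including those of probability zero, we move the probability of each unsafe bid to a maximizer of $\tilde u_i(\ell,\cdot)$. Every bid in the new table is safe for $z$. By Theorem 1, the bids are altered with total probability at most $7\delta$. By (P), every bid in the new profile is $31\delta$-good, and $31\delta\le\varepsilon$.

For finite precision, we store the argument of $R$ in (5) and let it represent $z^{s+1}$. An error by a factor within $e^{\pm\eta\zeta}$ in a coordinate is the same as a payoff error of at most $\zeta$, which Lemma 6 allows. The logarithms of all weights are polynomially bounded in the input length and $1/\varepsilon$, so polynomially many bits suffice.

In the last step, we test safety with a tolerance, keeping all safe bids and only bids with $U_i(\ell)-\tilde u_i(\ell,k)\le7.25\delta$. We then round the table without enlarging its support, altering bids with total probability at most $\delta/4$. By Lemma 2 and (P), every bid is $32\delta$-good, and $32\delta\le\varepsilon$. ∎
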